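\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{ex}[theorem]{Example}

\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\uv}{\mathbf{e}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\Int}{int}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\ext}{ext}
\DeclareMathOperator{\recc}{recc}
\DeclareMathOperator{\Min}{Min}

\title{The Size of Polyhedral Approximations for\\ Tame Convex Vector Optimization Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

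\begin{document}
\maketitle

\begin{abstract}\noindent
A convex vector optimization problem (CVOP) is tractable if its upper image can be approximated arbitrarily well by polyhedra. Without compactness, the number of points needed for accuracy $\epsilon$ can grow arbitrarily fast. We show that it is polynomial whenever the problem is definable in an o-minimal structure, however slowly the Pareto frontier approaches its asymptotes. If the extreme points of the upper image form a set of dimension $d\geq1$, this number is at least of order $\epsilon^{-d/2}$ and is $o(\epsilon^{-d})$. The lower bound is the exact order for every tractable semialgebraic problem. With the exponential function, all intermediate exponents occur and the upper bound cannot be improved. If convex combinations are not allowed, the exact order is $\epsilon^{-k}$, where $k$ is the dimension of the Pareto frontier. The last result does not require convexity.
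\medskip

\noindent
{\bf Keywords:} Vector optimization, self-bounded problem, polyhedral approximation, o-minimal structure.
\medskip

\noindent
{\bf MSC 2020 Classification:} 90C29, 90C25, 52A27, 03C64
\end{abstract}

\section{Introduction}

In a convex vector optimization problem (CVOP), an $\R^q$-valued convex function is minimized with respect to an ordering cone. The Pareto frontier lies on the boundary of a closed convex set, the \emph{upper image}. A \emph{finite $\epsilon$-solution}, as defined by L\"ohne, Rudloff and Ulus~\cite{LRU}, is a finite set of minimizers whose images generate an inner and an outer approximation of this set with error $\epsilon$.

For compact feasible regions, the size of such solutions is well understood. By the results of Dudley~\cite{Dudley} and Bronshtein and Ivanov~\cite{BI}, $O(\epsilon^{-(q-1)/2})$ points suffice. Algorithms with the corresponding convergence rate are analyzed in~\cite{Alshahrani,AUU,KT}. Approximate Pareto sets, which do not use convex combinations, are studied for relative errors by Papadimitriou and Yannakakis~\cite{PY}. All of these estimates depend on a bound for the objective values.

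Ulus~\cite{Ulus} asked which problems with a noncompact feasible region are \emph{tractable}, in the sense that polyhedral approximations exist, and introduced \emph{self-bounded} problems for this purpose. The tractable problems are the self-bounded ones whose upper image has a polyhedral recession cone; see also Ney and Robinson~\cite{NR}, D\"orfler~\cite{Dorfler}, and D\"orfler and L\"ohne~\cite{DL}. Solution concepts for other problems are given in~\cite{DKL,WURKH}. The existence results are qualitative. One can truncate the upper image and apply the compact theory, but the resulting bound involves the radius of truncation, which can be enormous. For instance, if $x^{-1/2}$ and $\exp x$ are minimized over $x\geq1$, every $\epsilon$-solution contains a point whose second objective is at least $\exp(\epsilon^{-2})$.

We ask whether a tractable problem has $\epsilon$-solutions of polynomial size. In general the answer is no, already for three objectives. The answer is yes for all \emph{tame} problems, that is, for those definable in an o-minimal structure. This class contains polynomial, second-order cone and semidefinite problems, as well as problems involving powers, exponentials, logarithms and entropies.

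More precisely, let $d\geq1$ be the dimension of the set of extreme points of the upper image. For every tractable semialgebraic problem, the least number of points has exact order $\epsilon^{-d/2}$. For a general tame one it is at least of this order and is $o(\epsilon^{-d})$, and both bounds are optimal. In the example above the order is $\epsilon^{-2/3}$. We also determine the exact order for additive approximate Pareto sets, for convex and nonconvex problems alike. We are not aware of published results of this kind for unbounded frontiers.

The main step is Lemma~\ref{lem:key}. It implies that the sensitivity of the approximation error to one objective is bounded by an integrable function of that objective alone, uniformly in all the others. Its proof borrows the idea of integrating along an extremal definable curve from Kurdyka's proof of the gradient inequality~\cite{Kurdyka}. We combine the lemma with two standard tools: counting boxes through the components of sections, in the manner of Vitushkin (see~\cite{YC}), and the Yomdin--Gromov parametrization in the form of Pila and Wilkie~\cite{PW}. For bounded sets, the upper estimates below follow routinely from these tools. The new point is the treatment of the unbounded part.

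Section~\ref{sec:prelim} fixes the notation and lists the facts on o-minimal structures that we use. Section~\ref{sec:sets} contains the estimates for definable sets. They are applied to vector optimization in Section~\ref{sec:cvop}, where their optimality is also shown. Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

We write $\Int A$, $\cl A$, $\conv A$, $\ext A$ and $\recc A$ for the interior, closure, convex hull, set of extreme points and recession cone of a set $A$, and $|A|$ for its cardinality. The unit vectors of $\R^m$ are $\uv_1,\dots,\uv_m$ and their sum is $\one$. For $I\subseteq\{1,\dots,m\}$, the projection onto the coordinates in $I$ is $\pi_I$. Unless indicated otherwise, norms are Euclidean and inequalities between vectors are componentwise. The notation $a\lesssim b$ means that $a\leq Lb$ for all small $\epsilon>0$, where $L$ may depend on the given sets but not on $\epsilon$. We write $a\asymp b$ if $a\lesssim b\lesssim a$.

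Let $K\neq\R^q$ be a closed convex cone with dual cone $K^+$, and let $c\in\Int K$. We write $y\leq_Kz$ if $z-y\in K$. If $K$ is pointed, $\Min_KA$ is the set of $y\in A$ with $A\cap(y-K)=\{y\}$. For a nonempty set $S\subseteq\R^q$, define
\begin{align*}
M_S(\epsilon)&:=\inf\{|F| : F\subseteq S \text{ finite},\ F+K-\epsilon\{c\}\supseteq S\},\\
N_S(\epsilon)&:=\inf\{|F| : F\subseteq S \text{ finite},\ \conv F+K-\epsilon\{c\}\supseteq S\}.
\end{align*}
If $y\in\cl S$, then the neighborhood $y+\epsilon c-\Int K$ of $y$ meets $S$. Hence $M_S(2\epsilon)\leq M_{\cl S}(\epsilon)$ and $N_S(2\epsilon)\leq N_{\cl S}(\epsilon)$. By separation, the inclusion in the definition of $N_S$ is equivalent to
\begin{equation}\label{eq:dual}
\min_{z\in F}w^Tz\leq\inf_{y\in S}w^Ty+\epsilon\,w^Tc\qquad\text{for all }w\in K^+.
\end{equation}

We use two elementary estimates. First, covering an $\ell$-dimensional $C^1$ submanifold by balls of small radius $r$ takes at least a constant times $r^{-\ell}$ balls. Second, let $g$ be continuous on a cube $D\subseteq\R^\ell$ of side $r$ and $C^2$ in its interior, with second derivatives bounded by $L$. Multilinear interpolation gives
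\begin{equation}\label{eq:interp}
\Big|g(t)-\sum_{\tau}\lambda_\tau(t)g(\tau)\Big|\leq \ell Lr^2/8,\qquad t\in D,
\end{equation}
where $\tau$ runs over the vertices of $D$ and the convex coefficients $\lambda_\tau(t)$ do not depend on $g$.

A \emph{structure} is a family of subsets of the spaces $\R^n$, called \emph{definable} sets, which contains the semialgebraic sets and is closed under finite unions, complements, products and projections. It is \emph{o-minimal} if every definable subset of $\R$ is a finite union of points and intervals. A function is definable if its graph is. Anything obtained from definable sets by a first-order formula is definable. This applies to closures, infima, extreme points and minimal points. A structure is \emph{polynomially bounded} if every definable $g:\R\to\R$ is $O(t^r)$ as $t\to\infty$ for some $r$. The semialgebraic sets form a polynomially bounded o-minimal structure, and this remains true when all real powers are added~\cite{DM}. Adding the exponential function preserves o-minimality~\cite{Wilkie}.

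From now on, ``definable'' refers to a fixed o-minimal structure. We need the following facts; for (O1)--(O4), see~\cite{Dries,DM}.
\begin{itemize}
\item[(O1)] A definable function of one variable is piecewise $C^2$ and monotone, with finitely many pieces.
\item[(O2)] A definable family of nonempty sets has a definable selection.
\item[(O3)] The number of connected components of the sets in a definable family is bounded.
\item[(O4)] A nonempty definable set $S$ is a finite disjoint union of definable $C^2$ submanifolds, and $\dim S$ is the largest of their dimensions. We have $\dim(\cl S\setminus S)<\dim S$. Consequently, there is an open set $U$ such that $S\cap U$ is a nonempty $C^2$ submanifold of dimension $\dim S$. The image of $S$ under a definable map has dimension at most $\dim S$, and the set of points with an infinite fiber has dimension less than $\dim S$.
\item[(O5)] (\cite[Theorem 2.3]{PW}) A bounded definable set of dimension at most $\ell$ is the union of the images of finitely many $C^2$ maps on $(0,1)^\ell$ with bounded first and second derivatives.
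\item[(O6)] (\cite{Miller}) If the structure is not polynomially bounded, then $\exp$ is definable. If it is, then every definable $g:\R\to\R$ either vanishes for large $t$ or is asymptotic to $at^r$ for some $a\neq0$ and $r\in\R$.
\end{itemize}

\section{On Definable Upper Closed Sets}\label{sec:sets}

A bounded monotone function on $\R^m_+$ has finite variation along each line parallel to an axis. The place where this variation occurs may depend on the line. The next lemma shows that for a definable Lipschitz function, one finite measure controls all lines.

\begin{lemma}\label{lem:key}
Let $u:\R^m_+\to\R_+$ be definable, and suppose that it is nonincreasing and $1$-Lipschitz in each variable. Then there is an integrable function $\eta:\R_+\to(0,\infty)$ such that
\[
u(x)-u(y)\leq\sum_{i=1}^m\int_{x_i}^{y_i}\eta(s)\,ds\qquad\text{whenever }0\leq x\leq y.
\]
\end{lemma}

\begin{proof}
Fix $i$. By (O1), the limit
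\[
D_i(y):=\lim_{t\downarrow0}\frac{u(y)-u(y+t\uv_i)}{t}\in[0,1]
\]
exists for every $y\in\R^m_+$. The function $\eta_i(s):=\sup\{D_i(y): y\in\R^m_+,\ y_i=s\}$ is definable and takes values in $[0,1]$. We show that it is integrable.

By (O2), there is a definable curve $\gamma:\R_+\to\R^m_+$ with $\gamma_i(s)=s$ and $D_i(\gamma(s))\geq\eta_i(s)/2$. By (O1), the functions $u\circ\gamma,\gamma_1,\dots,\gamma_m$ are $C^1$ and monotone on some interval $[s_0,\infty)$. Let $J$ be the set of indices $j$ for which $\gamma_j$ is nonincreasing there, so that $i\notin J$, and put
\[
H(s):=u(\gamma(s))+\sum_{j\in J}\gamma_j(s)\geq0.
\]
Let $s\geq s_0$ and $t>0$, and move from $\gamma(s)+t\uv_i$ to $\gamma(s+t)$ one coordinate at a time. The coordinates outside $J$ do not decrease, so changing them does not increase $u$. Changing those in $J$ increases $u$ by at most $\sum_{j\in J}(\gamma_j(s)-\gamma_j(s+t))$. Therefore
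\[
H(s)-H(s+t)\geq u(\gamma(s))-u(\gamma(s)+t\uv_i).
\]
Dividing by $t$ and letting $t\downarrow0$ gives $-H'(s)\geq\eta_i(s)/2$. Hence $\int_{s_0}^\infty\eta_i\leq2H(s_0)<\infty$.

Let $\eta(s):=\exp(-s)+\sum_i\eta_i(s)$. The assertion follows by joining $x$ to $y$ with $m$ segments parallel to the axes, on each of which $u$ is absolutely continuous.
\end{proof}

For a definable set $T\subseteq\R^m$, let $b(T)$ be the largest number of connected components of a section $\{y\in T:\pi_Iy=x\}$, over all $I$ and $x$. The case $I=\emptyset$ is included. By (O3), $b(T)$ is finite. For a measure $\mu$ on $\R_+$, we write $\mu^I$ for the product measure on $\R^I_+$, with the convention $\mu^\emptyset(\pi_\emptyset T)=1$.

\begin{proposition}\label{prop:count}
Let $S\subseteq\R^m_+$ be nonempty and definable. There is a finite, absolutely continuous measure $\mu$ on $\R_+$ with the following property. For every definable $T\subseteq S$ and every $\epsilon>0$, there is $F\subseteq S$ such that $F+\R^m_+-\epsilon\{\one\}\supseteq T$ and
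\begin{equation}\label{eq:count}
|F|\leq2^m\,b(T)\sum_{I\subseteq\{1,\dots,m\}}\epsilon^{-|I|}\mu^I(\pi_IT).
\end{equation}
\end{proposition}

\begin{proof}
The function
\[
u(x):=\inf_{z\in S}\max\{0,\,z_1-x_1,\dots,z_m-x_m\}
\]
satisfies the assumptions of Lemma~\ref{lem:key} and vanishes on $S$. Let $\mu$ have density $2m\eta$. Then $\theta(s):=\mu([0,s])$ is continuous, strictly increasing and bounded. For $\xi\in(0,\epsilon)^m$, put
\[
G_i:=\{s\geq0:\theta(s)\in\xi_i+\epsilon\mathbb{Z}\}.
\]
The finite set $G_i$ cuts $\R_+$ into closed intervals of $\mu$-measure at most $\epsilon$, the last of which is unbounded. We call the products of these intervals \emph{boxes}.

Let $Q$ be a box that meets $T$, and let $x$ be its least corner. Lemma~\ref{lem:key}, applied to $x$ and a point of $Q\cap T$, gives $u(x)\leq\epsilon/2$. So some $z\in S$ satisfies $z\leq x+\epsilon\one$, and then $Q\subseteq z+\R^m_+-\epsilon\one$. It remains to count the boxes that meet $T$.

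For such a box $Q$, choose $y\in Q\cap T$ for which $I:=\{i:y_i\in G_i\}$ is as large as possible. Let $T':=\{z\in T:\pi_Iz=\pi_Iy\}$. By maximality, no $z\in Q\cap T'$ has $z_j\in G_j$ for an index $j\notin I$. Thus $Q\cap T'$ is both open and closed in $T'$, and $Q$ contains a connected component of $T'$. Since each point lies in at most $2^m$ boxes, the number of boxes meeting $T$ is at most
\[
2^m\,b(T)\sum_I\Big|\pi_IT\cap\prod_{i\in I}G_i\Big|.
\]
Choose $\xi$ uniformly at random. After applying $\theta$ to each coordinate, the term with index $I$ counts the points of a randomly shifted lattice $\epsilon\mathbb{Z}^I$ in a set of Lebesgue measure $\mu^I(\pi_IT)$. Its mean is therefore $\epsilon^{-|I|}\mu^I(\pi_IT)$, and~\eqref{eq:count} holds for some $\xi$.
\end{proof}

For the rest of this section, $K\subseteq\R^q$ is a pointed polyhedral cone, $c\in\Int K$ and $p\in\R^q$. We write
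\[
K=\{y\in\R^q: a_i^Ty\geq0,\ i=1,\dots,m\},\qquad\text{where }a_i^Tc=1\text{ for all }i.
\]

\begin{proposition}\label{prop:upper}
Let $S\subseteq p+K$ be a nonempty definable set of dimension $\ell$.
\begin{enumerate}[(a)]
\item $M_S(\epsilon)\lesssim\epsilon^{-\ell}$.
\item If $\ell\geq1$, then $N_S(\epsilon)=o(\epsilon^{-\ell})$.
\item If the structure is polynomially bounded, then $N_S(\epsilon)\lesssim\epsilon^{-\ell/2}$.
\end{enumerate}
\end{proposition}

\begin{proof}
If $\ell=0$, then $S$ is finite, so let $\ell\geq1$. The affine map $\Gamma(y):=(a_i^T(y-p))_{i\leq m}$ is injective and sends $S$ into $\R^m_+$. Moreover, $z\leq_Ky+\epsilon c$ if and only if $\Gamma(z)\leq\Gamma(y)+\epsilon\one$. We may therefore assume that $S\subseteq K=\R^m_+$ and $c=\one$. Since $\dim\cl S=\ell$, we may also assume that $S$ is closed.

(a) Take $T=S$ in Proposition~\ref{prop:count}. If $|I|>\ell$, then $\pi_IS$ is a null set by (O4). Hence only the terms with $|I|\leq\ell$ remain in~\eqref{eq:count}.

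(b) Fix $R>0$ and apply (O5) to the compact set $S\cap[0,R]^m$. The parametrizing maps are Lipschitz, so they extend to $[0,1]^\ell$ with values in the same set. Divide $[0,1]^\ell$ into $\lceil\epsilon^{-1/2}\rceil^\ell$ equal cubes. By~\eqref{eq:interp}, each point of $S\cap[0,R]^m$ is within $O(\epsilon)$ of the convex hull of the images of their vertices. After rescaling $\epsilon$, this part of $S$ requires at most $L_R\,\epsilon^{-\ell/2}$ points, for a constant $L_R$.

To the remaining part $T_R:=S\setminus[0,R]^m$ we apply Proposition~\ref{prop:count}. By (O3), $\bar b:=\sup_Rb(T_R)$ is finite. Taking the union of the two finite sets, we obtain
\[
\limsup_{\epsilon\downarrow0}\epsilon^{\ell}N_S(\epsilon)\leq2^m\,\bar b\sum_{|I|=\ell}\mu^I(\pi_IT_R).
\]
As $R\to\infty$, the sets $\pi_IT_R$ decrease to the set of points whose fiber in $S$ is unbounded. By (O4), this set has dimension less than $\ell$. Since $\mu$ is finite and absolutely continuous, the right-hand side tends to zero.

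(c) Let $\phi(w):=\inf_{y\in S}w^Ty$ for $w\in[0,2]^m$. By (a) and~\eqref{eq:dual}, $\phi$ is a uniform limit of continuous functions. Its modulus of continuity is thus a bounded definable function that tends to zero at zero. By (O6), there are $L,\alpha>0$, where we may take $1/\alpha$ to be an integer, such that
\[
|\phi(w)-\phi(w')|\leq L\norm{w-w'}_\infty^{\alpha},\qquad w,w'\in[0,2]^m.
\]
Put $\nu:=4/\alpha$. The image of $S$ under $y\mapsto((1+y_i)^{-1/\nu})_{i\leq m}$ is a definable subset of $(0,1]^m$. Parametrize it by (O5), extend each map $\psi$ continuously to $[0,1]^\ell$, and divide $[0,1]^\ell$ into cubes as in (b). Whenever all coordinates of $\psi(t)$ are positive, the point
\[
z_\psi(t):=(\psi_i(t)^{-\nu}-1)_{i\leq m}
\]
belongs to the closed set $S$. Let $F$ consist of all such points for which $t$ is a vertex of one of the cubes. Then $|F|\lesssim\epsilon^{-\ell/2}$. We verify~\eqref{eq:dual} with $O(\epsilon)$ in place of $\epsilon$. All constants below are independent of $w$.

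Let $w\geq0$ with $w^T\one=1$, and put $\bar w:=w+\epsilon^{1/\alpha}\one$. As $\bar w$ has positive coordinates, $\phi(\bar w)=\bar w^Ty$ for some $y\in S$. We have
\[
\bar w_iy_i\leq\phi(\bar w)-\phi(\bar w-\bar w_i\uv_i)\leq L\bar w_i^{\alpha},
\]
and so $\bar w_i(1+y_i)\lesssim\bar w_i^\alpha\lesssim1$. This gives $\bar w_i\lesssim(1+y_i)^{-1}$, and substituting back gives $\bar w_i\lesssim(1+y_i)^{-1-\alpha}$. It also gives $1+y_i\lesssim\epsilon^{-1/\alpha}$. In terms of $v_i:=(1+y_i)^{-1/\nu}$, the last two estimates read
\begin{equation}\label{eq:v}
\bar w_i\lesssim v_i^{\nu+4},\qquad v_i\gtrsim\epsilon^{1/4}.
\end{equation}
Write $v=\psi(t^*)$, and let $D$ be a cube containing $t^*$. The side of $D$ is at most $\epsilon^{1/2}$ and $\psi$ is Lipschitz. By~\eqref{eq:v}, we thus have $\psi_i\geq v_i/2$ on $D$ for small $\epsilon$. Hence the second derivatives of $t\mapsto\bar w^Tz_\psi(t)$ in the interior of $D$ are bounded by a constant times $\sum_i\bar w_iv_i^{-\nu-2}\lesssim1$. By~\eqref{eq:interp}, some vertex of $D$ yields a point $z\in F$ with
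\[
w^Tz\leq\bar w^Tz\leq\phi(\bar w)+O(\epsilon)\leq\phi(w)+O(\epsilon).\qedhere
\]
\end{proof}

We now apply these estimates to upper closed sets and complement them with lower bounds.

\begin{proposition}\label{prop:M}
Let $A\subseteq p+K$ be nonempty, closed and definable with $A+K=A$, and let $k:=\dim\Min_KA$. Then $M_A(\epsilon)\asymp\epsilon^{-k}$.
\end{proposition}

\begin{proof}
Let $Z:=\Min_KA$ and $\bar a:=\sum_ia_i$, so that $\bar a^Tv>0$ for $v\in K\setminus\{0\}$. The sets
\[
A(y,t):=A\cap(y+tc-K),\qquad y\in A,\ t\geq0,
\]
are compact. Minimizing $\bar a^Tz$ over $z\in A(y,0)$ shows that $A=Z+K$. Hence $M_A(\epsilon)\leq M_Z(\epsilon)\lesssim\epsilon^{-k}$ by Proposition~\ref{prop:upper}(a).

For the lower bound, let $k\geq1$. Choose an open set $U$ such that $Z\cap U$ is a $k$-dimensional $C^2$ submanifold, and let $y^0\in Z\cap U$. For any $y\in Z$, the sets $A(y,t)$ shrink to $\{y\}$ as $t\downarrow0$. We first move $y^0$ to a point with bounded trade-offs, using the augmented Tchebycheff function of~\cite{SC},
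\[
\sigma(v):=\max_ia_i^Tv+\lambda\bar a^Tv,\qquad\lambda>0.
\]
It is sublinear, and it is negative on $-K\setminus\{0\}$. The closed set $\{y\in A:\sigma(y-y^0)\leq0\}$ contains $y^0$ and lies in $A(y^0,\lambda\bar a^T(y^0-p))$. For small $\lambda$, the function $\sigma(\cdot-y^0)$ therefore attains its minimum over $A$ at a point $y^1\in U$. Subadditivity gives $\sigma(y-y^1)\geq0$ for all $y\in A$. It follows that $y^1\in Z$, and that $\sigma\geq0$ on the tangent space of $Z$ at $y^1$. This space thus meets $-K$ only in $0$, which means that $\max_ia_i^Tv>0$ for every unit tangent vector $v$. Secant directions near $y^1$ are close to tangent directions. So there are $\kappa>0$ and a neighborhood $U_1$ of $y^1$ such that
\begin{equation}\label{eq:secant}
\max_ia_i^T(z-y)\geq\kappa\norm{z-y},\qquad y,z\in Z\cap U_1.
\end{equation}

Fix $t>0$ with $A(y^1,2t)\subseteq U_1$. Let $\epsilon\leq t$, and let $F\subseteq A$ satisfy $F+K-\epsilon\{c\}\supseteq A$. Since $A=Z+K$, we may assume that $F\subseteq Z$. For each $y\in Z\cap A(y^1,t)$, there is $z\in F$ with $z\leq_Ky+\epsilon c$. Both points lie in $U_1$, so $\norm{z-y}\leq\epsilon/\kappa$ by~\eqref{eq:secant}. The balls of radius $\epsilon/\kappa$ around $F$ thus cover a fixed neighborhood of $y^1$ in $Z$, and $|F|\gtrsim\epsilon^{-k}$.
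\end{proof}

\begin{proposition}\label{prop:N}
Let $A$ be as in Proposition~\ref{prop:M}. Assume that $A$ is convex, and let $d:=\dim\ext A$. Then $N_A(\epsilon)\gtrsim\epsilon^{-d/2}$. If $d\geq1$, then $N_A(\epsilon)=o(\epsilon^{-d})$. If the structure is polynomially bounded, then $N_A(\epsilon)\asymp\epsilon^{-d/2}$.
\end{proposition}

\begin{proof}
Let $E:=\ext A$. The recession cone of $A$ is the pointed cone $K$, so $A=\conv E+K$ by~\cite[Theorem 18.5]{Rock}. Hence $N_A\leq N_E$, and the upper bounds follow from Proposition~\ref{prop:upper}.

For the lower bound, let $d\geq1$, and choose an open set $U$ such that $E\cap U$ is a $d$-dimensional $C^2$ submanifold. By Straszewicz's theorem~\cite[Theorem 18.6]{Rock}, the exposed points are dense in $E$. So some $y^0\in E\cap U$ is the unique minimizer over $A$ of a linear function $w_0^Ty$. Uniqueness forces $w_0\in\Int K^+$, and therefore $A_1:=\{y\in A:w_0^T(y-y^0)\leq1\}$ is compact.

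Let $y^1$ minimize $w_0^Ty-\lambda\norm{y-y^0}^2$ over $A_1$. Then $y^1\to y^0$ as $\lambda\downarrow0$. Fix $\lambda>0$ so small that $y^1\in U$ and $A_1$ is a neighborhood of $y^1$ in $A$. With $w_1:=w_0-2\lambda(y^1-y^0)$, the minimality of $y^1$ reads
\begin{equation}\label{eq:growth}
w_1^T(z-y^1)\geq\lambda\norm{z-y^1}^2,\qquad z\in A_1.
\end{equation}
By convexity, for all sufficiently small $\rho>0$,
\begin{equation}\label{eq:far}
w_1^T(z-y^1)\geq\lambda\rho\norm{z-y^1},\qquad z\in A,\ \norm{z-y^1}\geq\rho.
\end{equation}
In particular, $w_1$ exposes $y^1$, so $y^1\in E\cap U$ and $w_1\in\Int K^+$.

Let $\chi$ be a $C^2$ chart from an open ball $B\subseteq\R^d$ around $0$ onto a neighborhood of $y^1$ in $E$, with $\chi(0)=y^1$. By~\eqref{eq:growth}, the function $w_1^T\chi$ has zero gradient and a positive definite Hessian at $0$. Let $w(t)$ be the orthogonal projection of $w_1$ onto the normal space of $E$ at $\chi(t)$. It depends continuously on $t$, and $w(0)=w_1$. After shrinking $B$, the map $\chi$ is Lipschitz and the Hessian of $s\mapsto w(t)^T\chi(s)$ is uniformly positive definite for $s,t\in B$. The gradient of this function vanishes at $s=t$. Hence, for some $\kappa>0$,
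\begin{equation}\label{eq:near}
w(t)^T(z-\chi(t))\geq\kappa\norm{z-\chi(t)}^2,\qquad z\in\chi(B),\ t\in B.
\end{equation}
Choose $\rho$ in~\eqref{eq:far} so small that $\norm{z-y^1}\geq\rho$ for all $z\in E\setminus\chi(B)$. For these $z$, and for $t$ in a sufficiently small ball $B'\subseteq B$ around $0$, we have $w(t)\in K^+$ and
\begin{equation}\label{eq:gap}
w(t)^T(z-\chi(t))\geq\big(\lambda\rho-\norm{w(t)-w_1}\big)\norm{z-y^1}-\norm{w(t)}\norm{\chi(t)-y^1}\geq\frac{\lambda\rho^2}{2}.
\end{equation}

By Carath\'eodory's theorem, there is $F\subseteq E$ with $|F|\leq(q+1)N_A(\epsilon)$ and $\conv F+K-\epsilon\{c\}\supseteq A$. For each $t\in B'$, \eqref{eq:dual} provides $z\in F$ with $w(t)^T(z-\chi(t))\leq\epsilon\norm{w_1}\norm{c}$. If $\epsilon$ is small, then $z\in\chi(B)$ by~\eqref{eq:gap}, and $\norm{z-\chi(t)}\lesssim\epsilon^{1/2}$ by~\eqref{eq:near}. So $|F|$ balls of radius $O(\epsilon^{1/2})$ cover $\chi(B')$, and $|F|\gtrsim\epsilon^{-d/2}$.
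\end{proof}

\section{Convex Vector Optimization}\label{sec:cvop}

\subsection{Problem Setting and the Size of Solutions}

Let $C\subseteq\R^q$ be a closed, convex and pointed cone, and fix $c\in\Int C$. Let $\cX\subseteq\R^n$ be nonempty and convex, and let $f:\cX\to\R^q$ be $C$-convex, that is, $w^Tf$ is convex for all $w\in C^+$. We consider the problem
\begin{equation}\label{P}\tag{P}
\text{minimize }f(x)\text{ with respect to }\leq_C\text{ subject to }x\in\cX.
\end{equation}
Its upper image is $\cP:=\cl(f(\cX)+C)$, and we put $K:=\recc\cP\supseteq C$.

\begin{definition}
Following~\cite{Ulus}, problem~\eqref{P} is \emph{self-bounded} if $\cP\neq\R^q$ and $\cP\subseteq p+K$ for some $p\in\R^q$. It is \emph{bounded} if, in addition, $K=C$. We call it \emph{tractable} if it is self-bounded and $K$ is polyhedral.
\end{definition}

For $\cP\neq\R^q$, tractability is equivalent to $\cP$ being a limit of polyhedra in the Hausdorff distance; see~\cite[Theorem 2.1]{NR} and~\cite{Dorfler}. The first two notions in the next definition are taken from~\cite{KR,LRU,Ulus}. The third is an additive version of the notion in~\cite{PY}.

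\begin{definition}
Let~\eqref{P} be self-bounded. A finite set $\bar\cX\subseteq\cX$ is a \emph{finite $\epsilon$-infimizer} if
\[
\conv f(\bar\cX)+K-\epsilon\{c\}\supseteq\cP.
\]
It is a \emph{finite $\epsilon$-solution} if, moreover, it consists of minimizers, that is, $f(\bar\cX)\subseteq\Min_Cf(\cX)$. It is an \emph{$\epsilon$-Pareto set} if the displayed inclusion holds without the convex hull. We denote by $N(\epsilon)$ the least size of a finite $\epsilon$-infimizer, and by $M(\epsilon)$ the least size of an $\epsilon$-Pareto set.
\end{definition}

\begin{remark}\label{rem:transfer}
For each $y\in\cP$ there is $x\in\cX$ with $f(x)\leq_Cy+\frac\epsilon2c$. Hence
\[
N_\cP(\epsilon)\leq N(\epsilon)\leq N_\cP(\epsilon/2),\qquad M_\cP(\epsilon)\leq M(\epsilon)\leq M_\cP(\epsilon/2).
\]
If $K$ is pointed, then $\cP=\Min_K\cP+K$. If also $f(\cX)+C$ is closed, every point of $\Min_K\cP$ is the image of a minimizer. In that case $N(\epsilon)$ is the least size of a finite $\epsilon$-solution as well. We work with infimizers because minimizers need not exist in general.
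\end{remark}

Tractability by itself implies no bound on $N(\epsilon)$.

\begin{ex}\label{ex:wild}
Let $n_1\leq n_2\leq\dots$ be positive integers, and let $\cX\subseteq\R^3$ be the closed convex hull of the points
\[
y^{j,l}:=(16^{-j},\,16^{l},\,16^{n_j-l})^T,\qquad j\geq1,\quad l=0,\dots,n_j.
\]
Take $f(x)=x$, $C=\R^3_+$ and $c=\one$. The problem is tractable, as $\cP\subseteq\R^3_+$. We claim that $N(16^{-j})>n_j$.

Put $\epsilon:=16^{-j}$ and $w_l:=(1,\,\epsilon16^{-l},\,\epsilon16^{l-n_j})^T$ for $l=0,\dots,n_j$. Then $w_l^Ty^{j,l}=3\epsilon$ and $w_l^Tc\leq3$. By~\eqref{eq:dual}, a finite $\epsilon$-infimizer contains points $z^l$ with $w_l^Tz^l\leq6\epsilon$. On the other hand, for $l<l'$, every point $y^{i,r}$ satisfies $(w_l+w_{l'})^Ty^{i,r}\geq16\epsilon$. This follows from the first coordinate if $i<j$, from the second if $r>l$, and from the third in the remaining case. The inequality extends to $\cX$, so the points $z^l$ are distinct.
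\end{ex}

\subsection{Tame Problems}

\begin{definition}
Problem~\eqref{P} is \emph{tame} if $\cP$ is definable in some o-minimal structure.
\end{definition}

A problem is tame whenever $C$ and $f:\cX\to\R^q$ are definable in a common o-minimal structure. Our main result follows.

\begin{theorem}\label{thm:main}
Let~\eqref{P} be tractable and tame, with $K$ pointed. Put $d:=\dim\ext\cP$ and $k:=\dim\Min_K\cP$.
\begin{enumerate}[(a)]
\item $M(\epsilon)\asymp\epsilon^{-k}$.
\item If $d\geq1$, then $N(\epsilon)\gtrsim\epsilon^{-d/2}$ and $N(\epsilon)=o(\epsilon^{-d})$. If $d=0$, then $N$ is bounded.
\item If $\cP$ is definable in a polynomially bounded o-minimal structure, in particular if it is semialgebraic, then $N(\epsilon)\asymp\epsilon^{-d/2}$.
\end{enumerate}
Moreover, $d\leq k\leq q-1$. If $f$ is definable in the same structure as $\cP$, then also $k\leq n$.
\end{theorem}

\begin{proof}
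Apply Propositions~\ref{prop:M} and~\ref{prop:N} to $A=\cP$, and use Remark~\ref{rem:transfer}. If $d=0$, then $\ext\cP$ is finite and $N(\epsilon)\leq|\ext\cP|$.

Extreme points of $\cP$ are $K$-minimal, and $\Min_K\cP$ has empty interior. This gives $d\leq k\leq q-1$. Finally, let $y\in\Min_K\cP$. The compact sets $\cP\cap(y+tc-K)$, $t>0$, meet $f(\cX)$ and shrink to $\{y\}$. Thus $\Min_K\cP\subseteq\cl f(\cX)$, and $k\leq n$ by (O4).
\end{proof}

\begin{remark}\label{rem:general}
Pointedness is not a restriction. If $V$ is the lineality space of $K$, then $M_\cP$ and $N_\cP$ do not change when $\cP$, $K$ and $c$ are projected orthogonally onto $V^\perp$. The estimates hold with $d$ and $k$ computed for the projection.

Convexity is not needed for (a). If $C$ is polyhedral and $f(\cX)$ is any nonempty definable subset of $p+C$, then Proposition~\ref{prop:M} applies to $\cl(f(\cX)+C)$ with $K=C$.
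\end{remark}

Next we show that (b) is optimal in every structure to which (c) does not apply. Let $x_0\geq0$, and let $h:[x_0,\infty)\to(0,\infty)$ be a convex $C^2$ function that tends to zero at infinity. Then $h'<0$. With $C=\R^{d+1}_+$ and $c=\one$, consider
\begin{equation}\label{Ph}\tag{P$_h$}
\text{minimize }\Big(\sum_{i=1}^dh(x_i),\ \exp x_1,\dots,\exp x_d\Big)^T\text{ subject to }x\in[x_0,\infty)^d.
\end{equation}
This problem is bounded and tractable. Its upper image is the epigraph, in the direction of the first coordinate, of the strictly convex function $\sum_ih(\log s_i)$ on $[\exp x_0,\infty)^d$. The extreme points form the graph of this function, which has dimension $d$.

\begin{lemma}\label{lem:lower}
Let $0<\epsilon\leq1/d$, and let $a\geq x_0$ satisfy $|h'(a)|\leq\epsilon$. Then problem~\eqref{Ph} has
\[
N(\epsilon)\geq\Big(\frac{h(a)}{5\epsilon}\Big)^d.
\]
\end{lemma}

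\begin{proof}
Let $\bar\cX$ be a finite $\epsilon$-infimizer and let $t\in[a,\infty)^d$. The weight
\[
w:=(1,\epsilon\exp(-t_1),\dots,\epsilon\exp(-t_d))^T
\]
satisfies $w^Tc\leq2$. By~\eqref{eq:dual}, some $x\in\bar\cX$ minimizes $\sum_i\big(h(x_i)+\epsilon\exp(x_i-t_i)\big)$ up to $2\epsilon$. Each summand is then within $2\epsilon$ of its own infimum. Comparing with its value at $t_i$, we get
\[
h(x_i)+\epsilon\exp(x_i-t_i)\leq h(t_i)+3\epsilon.
\]
If $r:=x_i-t_i>0$, then $h(x_i)\geq h(t_i)-\epsilon r$. Hence $\exp r-r\leq3$, which gives $r\leq2$. If $r\leq0$, then $h(x_i)\geq h(t_i)$. In both cases,
\[
h(x_i)-3\epsilon\leq h(t_i)\leq h(x_i)+2\epsilon.
\]
The vectors $(h(t_i))_{i\leq d}$ fill $(0,h(a)]^d$. This cube is therefore covered by $|\bar\cX|$ cubes of side $5\epsilon$.
\end{proof}

\begin{theorem}\label{thm:sharp}
Consider an o-minimal structure that is not polynomially bounded, and let $d\geq1$.
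\begin{enumerate}[(a)]
\item For every $\beta\in(d/2,d)$, there is a definable problem~\eqref{Ph} with $N(\epsilon)\asymp\epsilon^{-\beta}$.
\item For every definable $g:(0,1)\to(0,\infty)$ with $\lim_{\epsilon\downarrow0}g(\epsilon)=0$, there is a definable problem~\eqref{Ph} with $N(\epsilon)\geq g(\epsilon)\,\epsilon^{-d}$ for all small $\epsilon$.
\end{enumerate}
\end{theorem}

\begin{proof}
By (O6), the exponential function is definable, and hence so are all real powers.

(a) Write $\beta=d/(1+\alpha)$ with $\alpha\in(0,1)$. Take $h(x):=x^{-\alpha}$, $x_0:=1$ and $a:=\epsilon^{-1/(1+\alpha)}$. Then $|h'(a)|\leq\epsilon$ and $h(a)/\epsilon=a$, so Lemma~\ref{lem:lower} gives $N(\epsilon)\gtrsim a^d=\epsilon^{-\beta}$.

For the upper bound, we construct a set $G\subseteq[1,\infty)$ of $O(a)$ nodes such that, for every $x\geq1$, there are convex coefficients $(\lambda_t)_{t\in G}$ with
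\begin{equation}\label{eq:nodes}
\sum_t\lambda_t\exp t\leq\exp x,\qquad\sum_t\lambda_th(t)\leq h(x)+\epsilon.
\end{equation}
On an interval $[j,j+1]$ with $j=1,\dots,\lfloor a\rfloor$, use the variable $s=\exp(x-j)\in[1,e]$. The second derivative of $s\mapsto h(j+\log s)$ lies between $0$ and $3j^{-1-\alpha}$. Piecewise linear interpolation in $s$ therefore achieves~\eqref{eq:nodes} with $O((a/j)^{(1+\alpha)/2})$ nodes. Since $(1+\alpha)/2<1$, the sum over $j$ is $O(a)$. On $[a,\infty)$, take the points at which $h$ equals $h(a),h(a)-\epsilon,h(a)-2\epsilon,\dots$. There are at most $1+a$ of them, and~\eqref{eq:nodes} is achieved by rounding $x$ down to a node. Taking products of the coefficients shows that $G^d$ is a finite $(d\epsilon)$-infimizer. Hence $N(\epsilon)\lesssim\epsilon^{-\beta}$.

(b) Let $h(x):=5g(1/x)^{1/d}$. This function is definable and positive, and it tends to zero. By (O1), it is $C^2$ with a monotone derivative on some interval $[x_0,\infty)$. A positive concave function on a half-line cannot tend to zero, so $h$ is convex there. Convexity gives $\frac x2|h'(x)|\leq h(x/2)\to0$. Thus $a:=1/\epsilon$ satisfies $|h'(a)|\leq\epsilon$ for small $\epsilon$, and Lemma~\ref{lem:lower} gives the assertion.
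\end{proof}

The example of the introduction is the case $d=1$, $\alpha=1/2$. For $h(x)=1/\log x$, Lemma~\ref{lem:lower} gives $N(\epsilon)\gtrsim(\epsilon\log(1/\epsilon))^{-d}$, while $M(\epsilon)\asymp\epsilon^{-d}$. For this problem, convex combinations save at most a power of $\log(1/\epsilon)$. The two theorems also identify the structures in which the compact rate persists.

\begin{corollary}
An o-minimal structure is polynomially bounded if and only if every tractable CVOP whose upper image is definable in it satisfies $N(\epsilon)\lesssim\epsilon^{-(q-1)/2}$.
\end{corollary}

\begin{proof}
One direction follows from Theorem~\ref{thm:main}(c) and Remark~\ref{rem:general}. The other follows from Theorem~\ref{thm:sharp}(a), where $q=d+1$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:main}(b) is not a consequence of a bound on the radius of truncation. Fix an integer $r>2$ and take $n_j=16^{rj}$ in Example~\ref{ex:wild}. The points $y^{i,l}$ with $i\leq j$ form a finite $16^{-j}$-infimizer, since $y^{j,\min\{l,n_j\}}\leq y^{i,l}+16^{-j}\one$ for $i>j$. So points of norm $\exp(O(\epsilon^{-r}))$ suffice, and yet $N(\epsilon)\gtrsim\epsilon^{-r}$. Problem~\eqref{Ph} with $d=2$ and $h(x)=1/\log x$ also has three objectives. It requires objective values of size at least $\exp\exp(1/\epsilon)$, but $N(\epsilon)=o(\epsilon^{-2})$.
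\end{remark}

Finally, the cone $K$ has to be polyhedral. Otherwise finite $\epsilon$-infimizers may fail to exist, see~\cite[Example 3.13]{DL}. Even when they exist, tameness does not make their size polynomial.

\begin{ex}\label{ex:lorentz}
Let $C:=\{y\in\R^3:y_3\geq\norm{(y_1,y_2)}\}$, $c:=\uv_3$ and $h(r):=1/\log(e+r)$. Minimize $f(x):=(x,\norm{x}+h(\norm{x}))$ over $x\in\R^2$. Since $r+h(r)$ is convex and increasing, $f$ is $C$-convex. The problem is tame, and it is bounded because $\cP\subseteq C$. For $\norm{x}\geq R$ we have $f(Rx/\norm{x})\leq_Cf(x)+h(R)c$, so $N(\epsilon)$ is finite for every $\epsilon>0$.

For small $\epsilon$, define $R\geq e$ by $\log(2R)=1/(6\sqrt\epsilon)$, and put $s:=-h'(R)\in(0,\frac12)$. For a unit vector $v\in\R^2$, the weight $w:=(-(1-s)v,1)$ lies in $C^+$ and satisfies $w^Tc=1$. With $r=\norm{x}$,
\[
w^Tf(x)-w^Tf(Rv)=\big[h(r)-h(R)-h'(R)(r-R)\big]+(1-s)(r-v^Tx),
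\]
and both terms are nonnegative. A finite $\epsilon$-infimizer contains a point $x$ for which their sum is at most $\epsilon$. On $[0,R]$ we have $h''\geq(2R\log(2R))^{-2}$. If $r\leq R/2$, the bracket would be at least $1/(32\log^2(2R))>\epsilon$. Hence $r>R/2$, and the second term gives $\norm{v-x/r}^2\leq8\epsilon/R$. Since $v$ is arbitrary,
\[
N(\epsilon)\gtrsim\sqrt{R/\epsilon}\gtrsim\exp\big(1/(12\sqrt\epsilon)\big).
\]
\end{ex}

\section{Concluding Remarks}\label{sec:concl}

For tame CVOPs, tractability implies the existence of approximations of polynomial size. For semialgebraic problems, the exponent is half the dimension of the set of extreme points, whether or not this set is bounded. With the exponential function, an unbounded frontier can double the exponent, but it can do no more. Examples~\ref{ex:wild} and~\ref{ex:lorentz} show that neither tameness nor polyhedrality of the recession cone can be dropped.

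Two questions remain open. For a problem definable with the exponential function, we do not know whether $\log N(\epsilon)/\log(1/\epsilon)$ always converges, or how a limit could be read off from the data. Also, our bounds concern the smallest approximations, and their constants are not explicit. We do not know whether Benson-type algorithms such as those in~\cite{AUU,LRU}, adapted to noncompact feasible regions, attain the orders in Theorem~\ref{thm:main}.

\begin{thebibliography}{99}\small

\bibitem{Alshahrani} M.~Alshahrani. Convergence rates for $\ell_p$ norm minimization in convex vector optimization. arXiv:2605.14324, 2026.

\bibitem{AUU} \c{C}.~Ararat, F.~Ulus, and M.~Umer. Convergence analysis of a norm minimization-based convex vector optimization algorithm. arXiv:2302.08723, 2023.

\bibitem{BI} E.~M. Bronshtein and L.~D. Ivanov. The approximation of convex sets by polyhedra. \emph{Siberian Math. J.}, 16:852--853, 1975.

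\bibitem{Dorfler} D.~D\"orfler. On the approximation of unbounded convex sets by polyhedra. \emph{J. Optim. Theory Appl.}, 194:265--287, 2022.

\bibitem{DKL} D.~D\"orfler, R.~K\"ohler, and A.~L\"ohne. A solution concept for convex vector optimization problems based on a user-defined region of interest. arXiv:2603.26305, 2026.

\bibitem{DL} D.~D\"orfler and A.~L\"ohne. Convex sets approximable as the sum of a compact set and a cone. arXiv:2401.09026, 2024.

\bibitem{Dries} L.~van den Dries. \emph{Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.

\bibitem{DM} L.~van den Dries and C.~Miller. Geometric categories and o-minimal structures. \emph{Duke Math. J.}, 84:497--540, 1996.

\bibitem{Dudley} R.~M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. \emph{J. Approx. Theory}, 10:227--236, 1974.

\bibitem{KT} K.~Klamroth and J.~Tind. Constrained optimization using multiple objective programming. \emph{J. Global Optim.}, 37:325--355, 2007.

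\bibitem{KR} G.~Kov\'a\v{c}ov\'a and B.~Rudloff. Convex projection and convex multi-objective optimization. \emph{J. Global Optim.}, 83:301--327, 2022.

\bibitem{Kurdyka} K.~Kurdyka. On gradients of functions definable in o-minimal structures. \emph{Ann. Inst. Fourier}, 48:769--783, 1998.

\bibitem{LRU} A.~L\"ohne, B.~Rudloff, and F.~Ulus. Primal and dual approximation algorithms for convex vector optimization problems. \emph{J. Global Optim.}, 60:713--736, 2014.

\bibitem{Miller} C.~Miller. Exponentiation is hard to avoid. \emph{Proc. Amer. Math. Soc.}, 122:257--259, 1994.

\bibitem{NR} P.~E. Ney and S.~M. Robinson. Polyhedral approximation of convex sets with an application to large deviation probability theory. \emph{J. Convex Anal.}, 2:229--240, 1995.

\bibitem{PY} C.~H. Papadimitriou and M.~Yannakakis. On the approximability of trade-offs and optimal access of web sources. In \emph{Proc. 41st IEEE Symposium on Foundations of Computer Science}, pages 86--92, 2000.

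\bibitem{PW} J.~Pila and A.~J. Wilkie. The rational points of a definable set. \emph{Duke Math. J.}, 133:591--616, 2006.

\bibitem{Rock} R.~T. Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.

\bibitem{SC} R.~E. Steuer and E.-U. Choo. An interactive weighted Tchebycheff procedure for multiple objective programming. \emph{Math. Programming}, 26:326--344, 1983.

\bibitem{Ulus} F.~Ulus. Tractability of convex vector optimization problems in the sense of polyhedral approximations. \emph{J. Global Optim.}, 72:731--742, 2018.

\bibitem{WURKH} A.~Wagner, F.~Ulus, B.~Rudloff, G.~Kov\'a\v{c}ov\'a, and N.~Hey. Algorithms to solve unbounded convex vector optimization problems. \emph{SIAM J. Optim.}, 33:2598--2624, 2023.

\bibitem{Wilkie} A.~J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. \emph{J. Amer. Math. Soc.}, 9:1051--1094, 1996.

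\bibitem{YC} Y.~Yomdin and G.~Comte. \emph{Tame Geometry with Application in Smooth Analysis}. Lecture Notes in Mathematics 1834, Springer, 2004.

\end{thebibliography}

\end{document}
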